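# One-Way Functions and the Gap Between Theoretical and Efficient De-anonymization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theoretical studies of de-anonymization risk usually let the attacker search through all mappings between a published network and a labeled one. We ask whether efficient attacks can always approach this capability when no graph model is assumed.

We show that they cannot if one-way functions exist. We construct bounded-degree networks and an efficient anonymizer that replaces at most one contact of each user. For any fixed $\epsilon>0$, exhaustive search re-identifies $(1-\epsilon)N$ of the $N$ users with high probability, and all of them if the one-way function is injective. Yet a polynomial-time attack that knows the original network, and has $K$ seeds chosen before the release, re-identifies at most $(K+1)N^\epsilon$ users in expectation. One-way functions are also necessary for such a gap. A worst-case, seedless version holds under $\mathrm{NP}\ne\mathrm{RP}$ alone. The networks are specially constructed, and the edge changes are coordinated rather than independent.

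## 1 INTRODUCTION

Social graphs are often published after names have been removed and some edges changed. An adversary with a labeled copy can try to restore the names by aligning the two graphs (Narayanan and Shmatikov, 2009). Lee et al. (2017) asked how much utility a release can keep before such an attack must succeed, and sought an answer that is not tied to one graph model. Their attack minimizes the *difference of common neighbors* (DCN) over all $N!$ mappings. They found that practical attacks fall short of it, and took this as a sign that stronger attacks remain to be found.

There is another possibility. The gap may be permanent, and a publisher may be able to exploit it. We prove that this can happen, even on networks so asymmetric that no small perturbation hides a single user from exhaustive search. Our contributions are as follows.

- Assuming one-way functions, we construct bounded-degree networks and an anonymizer that replaces at most one contact per user. The DCN attack re-identifies almost everyone, and everyone if the function is injective. Every efficient attack re-identifies at most $(K+1)N^\epsilon$ users in expectation from $K$ seeds chosen in advance (Theorem 1).
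- We show that the assumption is necessary, so an efficiently generated gap of this kind exists if and only if one-way functions exist (Theorem 2).
- Unless $\mathrm{NP}=\mathrm{RP}$, no efficient seedless attack can guarantee $N^\epsilon$ correct users, even when the network is promised to be robustly asymmetric and at most one contact per user was replaced (Theorem 3).

These results concern what can be guaranteed without a graph model. They make no claim about Erdős–Rényi graphs, real datasets or independent edge noise.

## 2 RELATED WORK

### 2.1 Challenges for Anonymization Techniques

Random perturbation (Hay et al., 2007) and degree anonymity (Liu and Terzi, 2008) were designed against adversaries with limited structural knowledge. We give the adversary the whole original graph and limit its running time instead. Mironov et al. (2009) made the analogous move for differential privacy. Our equivalence is modeled on that of Goldreich (1990) for distributions that are statistically far apart but computationally indistinguishable. The difficulty here is that the release must remain almost identical to the input.

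### 2.2 De-anonymization Techniques

Practical attacks often grow a mapping from seeds (Narayanan and Shmatikov, 2009). An unperturbed asymmetric graph of bounded degree is de-anonymized in polynomial time by the isomorphism algorithm of Luks (1982). For correlated Erdős–Rényi graphs, counting trees tolerates a constant rate of independent noise (Mao et al., 2023).

### 2.3 Theoretical Work for De-anonymization

Statistical thresholds for random graphs were obtained by Pedarsani and Grossglauser (2011), Cullina and Kiyavash (2016) and Wu et al. (2022). Evidence of computational hardness in those models comes from low-degree polynomials and conjectures about them (Ding et al., 2023; Li, 2025).

The closest work is by O'Donnell et al. (2014). They combined the gadgets of Cai et al. (1992) with the asymmetry of random graphs, and showed that aligning nearly isomorphic graphs is hard under Feige's random 3XOR hypothesis. We use both ingredients. Their theorem concerns edge overlap and does not bound the number of re-identified users. Our notion of asymmetry is the robust self-ordering of Goldreich and Wigderson (2021).

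Kudria and Luo (2026) proved that decoding linear codes is NP-hard under randomized reductions within any fixed fraction of the minimum distance. Lemma 1 below contains a version of that fact, for which we claim no novelty. We need a form with exactly one error per block, and derive it from the low-degree long code of Dinur and Guruswami (2013) and Khot and Saket (2014). Lemma 2 is a variant of the strong proof systems of Goldreich and Sudan (2006) and Paradise (2020), proved by standard methods.

## 3 SYSTEM MODEL

The original network is a simple graph $G=(V,E)$ with $N$ users. A *release* is a graph $G_a=(V_a,E_a)$ with a hidden true bijection $\sigma_0:V_a\to V$. It is *$t$-local* if, under $\sigma_0$, every user loses at most $t$ contacts and gains at most $t$.

Identify $V_a$ with $V$ through $\sigma_0$. Let $\mathbf A,\mathbf A_a$ be the adjacency matrices and $\mathbf T,\mathbf T_a$ the random-walk matrices. Lee et al. (2017) define the local neighborhood utility and the global structure utility, with entrywise norms, as

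$$U_a=1-\frac{\|\mathbf A_a-\mathbf A\|_1}{N(N-1)},\qquad U_{a(w)}=1-\frac{\|\mathbf T_a^w-\mathbf T^w\|_1}{2N}.$$

Suppose that a release is 1-local and preserves degrees, and that all degrees are at least $1/\epsilon$. Every row of $\mathbf T_a-\mathbf T$ then has norm at most $2\epsilon$. Counting changed entries and telescoping give

$$U_a\ge 1-\frac{2}{N-1},\qquad U_{a(w)}\ge 1-\epsilon w. \tag{1}$$

### 3.1 ATTACK MODEL

The attacker has perfect auxiliary information. It receives $G$ and $G_a$, and outputs any map $\sigma:V_a\to V$. Node $i$ is *re-identified* if $\sigma(i)=\sigma_0(i)$, and the *accuracy* is the fraction of such nodes. The *DCN attack* returns any bijection minimizing

$$\Phi_\sigma=2\,|\sigma(E_a)\,\triangle\,E|.$$

In average-case statements, a randomized *generator* produces $G$ from a security parameter $\kappa$, and a randomized *anonymizer* produces the release. The generator's coins are public and the anonymizer's are private. An attack *with $K$ seeds* chooses $K$ users after seeing $G$, and then receives their published positions together with $G_a$.

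*Efficient* means uniform probabilistic polynomial time. A polynomial-time function is *one-way* if every efficient algorithm finds a preimage of the image of a random input with only negligible probability.

## 4 THEORETICAL ANALYSIS

We first explain why exhaustive search succeeds and then state the limits on efficient attacks. All proofs are in the Appendix. Throughout, $c>0$ is the absolute constant of Theorem 4.

### 4.1 Relation Between Asymmetry and De-anonymization Capability

**Definition 1.** For a permutation $\tau$ of $V$, let $\mathrm{loss}(\tau)$ count the edges mapped to non-edges, and let $\mathrm{moved}(\tau)$ count the non-fixed nodes. The graph is *$\Delta$-asymmetric* if $\mathrm{loss}(\tau)\ge\Delta\cdot\mathrm{moved}(\tau)$ for all $\tau$.

**Proposition 1.** *For a $t$-local release, a bijection $\sigma$ and $\tau=\sigma\sigma_0^{-1}$,*

$$\Phi_\sigma-\Phi_{\sigma_0}\ge 4\big(\mathrm{loss}(\tau)-2t\cdot\mathrm{moved}(\tau)\big).$$

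*Hence, on a $\Delta$-asymmetric graph, the DCN attack re-identifies every user whenever $t<\Delta/2$.*

### 4.2 Relation Between One-Way Functions and Anonymity

**Theorem 1.** *Assume that one-way functions exist. For every $\epsilon\in(0,1/4)$ there are a constant $d\ge6/\epsilon$, an efficient generator and an efficient anonymizer with the following properties as $\kappa\to\infty$.*

1. *The network has $N\ge\kappa$ users, with degrees in $[d/6,d]$. The release is 1-local and preserves degrees, so (1) holds.*
2. *With probability $1-o(1)$ over $G$, the DCN attack has accuracy at least $1-\epsilon$ on every 1-local release of $G$.*
3. *Every efficient attack with $K$ seeds re-identifies at most $(K+1)N^\epsilon$ users in expectation, for all large $\kappa$.*

*If injective one-way functions exist, we can also require that $cd>2$ and that $G$ be $cd$-asymmetric with probability $1-o(1)$. In that event the DCN attack re-identifies all $N$ users from every $t$-local release with $t<cd/2$.*

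**Theorem 2.** *Consider an efficient generator and anonymizer. Suppose that some seedless attack of unrestricted running time has expected accuracy at least $1/2$ for all large $\kappa$, while every efficient seedless attack has expected accuracy $o(1)$. Then one-way functions exist.*

### 4.3 Worst-Case De-anonymization Capability

**Theorem 3.** *There are arbitrarily large constants $d$ for which the following holds for every $\epsilon>0$. Suppose that an efficient seedless attack re-identifies at least $N^\epsilon$ users in expectation whenever $N$ is large, $G$ is $cd$-asymmetric with degrees in $[d/6,d]$, and the release is 1-local and preserves degrees. Then $\mathrm{NP}=\mathrm{RP}$.*

### 4.4 From Commitments to Networks

Theorems 1 and 3 follow from one unconditional construction.

**Definition 2.** A *system* $(Q,J,h)$ consists of equations $Q$ of degree at most two in $u\in\mathbb F_2^m$, a set $J$ of public coordinates, and a linear map $h:\mathbb F_2^m\to\mathbb F_2^s$ with $s\le m$. It is *binding* if solutions with the same $u_J$ have the same $h(u)$. It is *injective* if solutions with the same $u_J$ are equal.

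**Theorem 4.** *There are absolute constants $c,C_1>0$ with the following property. Fix integers $k\ge2$ and $\Lambda\ge1$, and put $d=5C_12^k$. Given a system with $m$ large, a randomized polynomial-time algorithm constructs:*

- *a set $\Omega$ of $r\le m^C$ nodes, where $C=C(k,\Lambda)$ and $r$ depends only on $m,k,\Lambda$;*
- *a partition of $\Omega$ into cells, with all but at most $4r/\Lambda$ nodes in singleton cells;*
- *polynomial-time procedures that compute graphs $G_\lambda$ and $R_{y,\nu}$ on $\Omega$ from their indices, with degrees in $[d/6,d]$. Here $\lambda,\nu\in\mathbb F_2^s$, and $y$ is the public part of a solution.*

*Let $G$ be the disjoint union of the parts $G_\lambda$, each with its own copy of the cells.*

*(a) Let $u$ be a solution and $y=u_J$. Then $R_{y,\nu}$ is a 1-local, degree-preserving release of $G_{\nu+h(u)}$, under a bijection efficiently computable from $u$.*

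*(b) If the system is binding, then with probability $1-o(1)$ every permutation $\tau$ of the nodes of $G$ satisfies*

$$\mathrm{loss}(\tau)\ge\frac{cd}{\Lambda}\cdot\#\{\text{nodes that }\tau\text{ moves out of their cell}\}.$$

*If the system is injective, the count may be replaced by $\mathrm{moved}(\tau)$. The $o(1)$ term is uniform over systems as $m\to\infty$.*

Think of $y$ as a commitment to $\lambda=h(u)$. The graph $R_{y,0}$ is almost $G_\lambda$, and no other part can be exchanged with $G_\lambda$ cheaply. However, $R_{y,0}$ is computed from $y$ alone, so it hides $\lambda$ as well as the commitment does.

## 5 PRIVACY AND UTILITY TRADE-OFF

Table 1 describes the asymmetric networks of Theorem 1, which assume an injective one-way function. Its first row shows that the allowance of one contact per user cannot be reduced.

**Table 1.** Number of re-identified users.

| Release | $U_{a(w)}$ | DCN attack | Efficient seedless attacks |
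|---|---|---|---|
| Names removed only | $1$ | $N$ | $N$ (Luks, 1982) |
| Our anonymizer | $\ge1-\epsilon w$ | $N$ | $\le N^\epsilon$ in expectation |

Protection against exhaustive search is far more expensive on these networks. Suppose that an arbitrary release makes $\eta|E|$ edge changes. By the triangle inequality, a DCN minimizer has $\mathrm{loss}(\tau)\le\eta|E|\le\eta dN/2$, so its accuracy is at least $1-\eta/(2c)$. Pushing this down to $1/2$ requires $\eta\ge c$. Our anonymizer has $\eta\le2\epsilon$, which can be arbitrarily small.

## 6 DISCUSSION

**Identifiability does not imply a feasible attack.** High utility, bounded degree and robust asymmetry guarantee that DCN minimization is exact. By Theorem 3, they do not guarantee that an efficient attack finds even $N^\epsilon$ users, unless $\mathrm{NP}=\mathrm{RP}$. A guarantee for efficient attacks must use something more about the network or the noise.

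**Limits of the construction.** The constants and polynomial exponents are too large for deployment. Our networks are disjoint unions of parts with at most $N^\epsilon$ users each. They can be connected by a matching that the anonymizer deletes. This makes the release 2-local and lowers $\mathrm{loss}(\tau)$ by at most $\mathrm{moved}(\tau)$. We do not treat seeds chosen after the release.

## 7 CONCLUSION

Without a graph model, and under standard hardness assumptions, theoretical and efficient de-anonymization capability can differ by almost the whole population. An efficiently generated gap exists exactly when one-way functions do. It remains open whether natural network models admit an anonymizer whose security follows from a standard assumption.

## APPENDIX

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless subscripted. In particular, they do not depend on $k$ or $\Lambda$. Put $B=2^k$.

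### A.1 Proof of Proposition 1

Identify $V_a$ with $V$ through $\sigma_0$. Let $P$ be the set of node pairs that contain a moved node. It is invariant under $\tau$, and pairs outside it contribute equally to both DCN values. The set $Z=(E_a\triangle E)\cap P$ has at most $2t\cdot\mathrm{moved}(\tau)$ elements. Moreover,

$$|(\tau E_a\triangle E)\cap P|\ge|\tau E\triangle E|-|Z|=2\,\mathrm{loss}(\tau)-|Z|.$$

Subtracting $|Z|$ and doubling gives the claim. ∎

### A.2 A Code With One Error per Block

Let $\mathcal P_j$ be the space of functions $\mathbb F_2^m\to\mathbb F_2$ of degree at most $j$. Write the equations in $Q$ as $q=0$. Let $\mathcal L$ be the space of linear functionals on $\mathcal P_k$ that vanish on $qp$ for all $q\in Q$ and $p\in\mathcal P_{k-2}$. Let $X\subseteq\mathcal L$ consist of those that also vanish on every $p\in\mathcal P_k$ depending only on $u_J$, including the constants. Then $\dim X\le m^k$. For $x\in\mathcal L$, write $h(x)=(x(h_1),\dots,x(h_s))$.

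If $u$ is a solution, evaluation at $u$ is an element $\mathrm{ev}_u$ of $\mathcal L$. Therefore, given only $y=u_J$, Gaussian elimination finds some $x_y\in\mathcal L$ with $x_y(p)=p(y)$ for all $p\in\mathcal P_k$ depending only on $u_J$. It follows that

$$x_y+\mathrm{ev}_u\in X. \tag{2}$$

For an injective system, call $x\in X$ *relevant* if $x\ne0$. For a system that is only binding, call it relevant if $h(x)\neq0$.

Let $I=m^{k+1}$. For $i\le I$, choose independently a uniform surjective linear map $A_i:\mathbb F_2^m\to\mathbb F_2^k$ and a uniform $e_i\in\mathbb F_2^s$. For $b\in\mathbb F_2^k$, put $p_{i,b}(u)=\mathbf 1[A_iu=b]$, which lies in $\mathcal P_k$.

**Lemma 1.** *There is an absolute $\gamma>0$ such that, for a binding system, the following hold with probability $1-o(1)$. Every relevant $x$ has $x(p_{i,b})=1$ for at least a $\gamma$ fraction of the pairs $(i,b)$. Every nonzero $\lambda$ has $e_i\cdot\lambda=1$ for at least a quarter of the indices $i$.*

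*Proof.* We use two standard facts about Reed–Muller codes. First, $\mathcal P_k^\perp=\mathcal P_{m-k-1}$. Second, a nonempty set over which every polynomial of degree at most $j$ sums to zero has at least $2^{j+1}$ points.

Write $x(p)=\sum_{u\in S}p(u)$ with $S$ as small as possible. By the first fact, $|S|$ is the Hamming distance from $\mathbf 1_S$ to $\mathcal P_{m-k-1}$.

Suppose that $|S|<2^{k-1}$. For $q\in Q$, every member of $\mathcal P_{k-2}$ sums to zero over $S\cap\{q=1\}$, so this set is empty. Thus $S$ consists of solutions. Likewise, the set of values $u_J$ taken an odd number of times on $S$ is empty. So $S$ splits into pairs of solutions with equal public parts. Binding gives $h(x)=0$, and injectivity gives $S=\emptyset$. Hence every relevant $x$ has $|S|\ge2^{k-1}$.

Theorem 1 of Bhattacharyya et al. (2010) gives an absolute $\epsilon_1>0$ with the following property. A function at relative distance $\delta$ from $\mathcal P_j$ has odd sum over a uniform affine subspace of dimension $j+1$ with probability at least $\min(2^j\delta,\epsilon_1)$. Taking $j=m-k-1$ yields

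$$\Pr_{A_i,b}[x(p_{i,b})=1]\ge\min(1/4,\epsilon_1)=:2\gamma.$$

By Hoeffding's inequality, each relevant $x$ and each nonzero $\lambda$ fails with probability $e^{-\Omega(I)}$. There are at most $2^{m^k}+2^m$ of them. ∎

### A.3 Local Equations for a Linear Code

The notation in this subsection is local to it. Let $g_1,\dots,g_M$ be linear functionals on an $\mathbb F_2$-space $X$.

A *checker* has variables $v$, each with a linear map $f_v:X\to\mathbb F_2^{b_v}$. They include $M$ distinct one-bit *outputs* with maps $g_1,\dots,g_M$. It also has a list of tests. A test reads at most three variables and accepts a subspace that contains their *honest* values $f_v(x)$ for every $x\in X$.

For an assignment $z$, let $\mathrm{rej}(z)$ be the fraction of tests that reject. Call $v$ *wrong* for $x$ if $z_v\neq f_v(x)$. Let $\mathrm{err}(z,x)$ be the fraction of tests that read a wrong variable, plus the fraction of wrong outputs. The checker is *sound* if every $z$ has an $x$ with $\mathrm{err}(z,x)=O(\mathrm{rej}(z))$.

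Since $\mathrm{err}\le2$, we may always assume that $\rho=\mathrm{rej}(z)$ is below a small absolute constant. We may also lengthen a list by repeating its tests as evenly as possible. This changes their probabilities by a factor of at most two, and lets us combine lists with equal weights.

**Lemma 2.** *A sound checker with one-bit variables, all of whose tests have the form $z_{v_1}+z_{v_2}+z_{v_3}=0$, can be built in time polynomial in $\dim X+M$. A variable may occur more than once in a test.*

*Proof.* **Step 1: an exponential checker.** Besides the outputs $z_j$, take a variable $z_\alpha$ for each $\alpha\in X^*$. For uniform $\alpha,\beta,j$, use with equal weight the tests

$$z_\alpha+z_\beta+z_{\alpha+\beta}=0,\qquad z_j+z_\alpha+z_{\alpha+g_j}=0.$$

A table that fails the first test with probability $\delta$ is within distance $\delta$ of a linear function $\alpha\mapsto\alpha(x)$ (Bellare et al., 1996). Every table query is uniform. A wrong output fails the second test unless a table query is also wrong. So the checker is sound. Its size is $M2^{O(\dim X)}$.

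**Step 2: a polynomial checker with short variables.** Let $L\ge\dim X+M$ be large. Take a field $\mathbb F$ of characteristic two and size $\Theta(\log^8L)$, and a subset $H$ of size $\lceil\log L\rceil$. Let $n$ be least with $|H|^n\ge L$. Embed $X$ in $Y=\mathbb F^{H^n}$ and extend the $g_j$ to $Y$.

Apply a binary linear code of constant rate and distance (Justesen, 1972) to $Y/X$. This gives further functionals $g'_{j'}$ that vanish on $X$, a constant fraction of which are nonzero at any point outside $X$. If $Y=X$, take one zero functional. Index all the functionals by distinct points $j\in H^{2n}$. Each has the form

$$x\mapsto\operatorname{Tr}\sum_{\zeta\in H^n}\Gamma(j,\zeta)x(\zeta).$$

Extend $\Gamma$ to a polynomial with individual degrees below $|H|$.

Fix distinct $\eta_0,\dots,\eta_{n+1}\in\mathbb F$. For a polynomial $F(\eta,j,\zeta)$ on $\mathbb F^{1+2n+n}$, write $F_i=F(\eta_i,\cdot,\cdot)$, and consider these identities:

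- $F$ equals its Lagrange interpolant in $\eta$ at $\eta_0,\dots,\eta_{n+1}$.
- $F_{n+1}(j,\zeta)=F_{n+1}(0,\zeta)$, and $F_{n+1}$ equals its Lagrange interpolant at $H$ in each $\zeta_i$.
- $F_n=\Gamma F_{n+1}$, and $F_{i-1}(j,\zeta)=\sum_{a\in H}F_i(j,\zeta|_{\zeta_i=a})$ for $1\le i\le n$.

For each $x\in Y$ they have exactly one solution $F^x$ with $F_{n+1}(0,\cdot)=x$ on $H^n$. It is linear in $x$ and has degree at most $\Delta=5n|H|$. The functional with index $j$ equals $\operatorname{Tr}F^x_0(j,0)$. For any $F$ of degree at most $\Delta$, the identities have degree at most $2\Delta$. Checking all of them at one point $p$ uses $O(\log^2L)$ values of $F$.

For each tuple $(p,j,j',p')$, interpolate a curve of degree $O(\log^2L)$ as follows. At fixed *marked* parameters it visits the points needed at $p$, and the points $(\eta_0,j,0)$ and $(\eta_0,j',0)$. At one further parameter it visits $p'$. If $p'$ is uniform, so is the position of the curve at any unmarked parameter.

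The variables are the outputs, the values of $F^x$, and its restrictions to all lines and to these curves. Restrictions are stored as univariate polynomials of degree at most $\Delta$ and $O(\log^4L)$, respectively. Use two tests with equal weight.

- Compare a random line with the point table at a random point on it.
- Compare a random curve with the point table at a random unmarked parameter. Using the values on the curve, also check the identities at $p$, that the trace for $j$ equals $z_j$, and that the trace for $j'$ is zero.

The low-degree test of Arora et al. (1998) states the following. If $|\mathbb F|/\Delta^3$ exceeds an absolute constant and the first test rejects with sufficiently small probability $\delta$, then the point table is within $2\delta$ of a polynomial $F$ of degree at most $\Delta$.

A line or curve variable that differs from the restriction of $F$ does so at half or more of the tested parameters. Hence only an $O(\rho)$ fraction of these variables differ. So $F$ satisfies the identities at most points, and therefore identically, by the Schwartz–Zippel lemma. Thus $F=F^x$ for some $x\in Y$. The checks on $j'$ force $x\in X$, and the checks on $j$ leave an $O(\rho)$ fraction of wrong outputs.

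This checker is sound. Its size is $|\mathbb F|^{O(n)}=L^{O(1)}$, and its variables have $(\log L)^{O(1)}$ bits.

**Step 3: composition.** Start with a sound outer checker. Replace each variable by the bits of its encoding under a linear code of constant rate and distance, leaving one-bit variables unchanged.

For each outer test $T$, build a sound inner checker for the subspace that $T$ accepts. Its outputs are the encoding bits of the variables read by $T$, repeated so that these variables have equal shares. Identify the inner outputs with the shared encoding bits. A composite test is a random inner test for a random $T$.

Let $\rho_T$ be the inner rejection probabilities, whose mean is $\rho$. Inner soundness gives an accepted tuple $a_T$ with inner error $O(\rho_T)$. Decode each outer variable to a nearest codeword, obtaining $\bar z$. If $\rho_T$ is below a small constant, then $\bar z|_T=a_T$. By Markov's inequality, this holds for all but an $O(\rho)$ fraction of $T$.

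Outer soundness now gives $x$ with $\mathrm{err}(\bar z,x)=O(\rho)$. So $a_T$ is the honest tuple for $x$ for all but an $O(\rho)$ fraction of $T$. For each such $T$, an $O(\rho_T)$ fraction of the inner tests read a wrong variable. The outer outputs are unchanged, so the composite is sound.

Compose Step 2 with itself, which leaves variables of $(\log\log L)^{O(1)}$ bits, and then with Step 1. The total size is polynomial in $L$. ∎

### A.4 A Graph That Fixes Positions

**Lemma 3.** *Let $D$ be fixed and larger than an absolute constant. As $n\to\infty$ through even values, a uniform $D$-regular graph $\mathcal T$ on $n$ vertices has the following properties with probability $1-o(1)$.*

*(T1) Every set $S$ with $|S|\le n/2$ has at least $D|S|/3$ outgoing edges.*

*(T2) Any two vertices have at most two common neighbors.*

*(T3) Let $\mathcal R$ be a multiset of pairs $(v,v')$ with $v\ne v'$, in which each vertex occurs at most four times in each coordinate. Then at most $D|\mathcal R|/10$ ordered pairs $((u,u'),(v,v'))\in\mathcal R^2$ have both $uv$ and $u'v'$ in $\mathcal T$.*

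*Proof.* With probability $1-o(1)$, all nontrivial eigenvalues have absolute value at most $2\sqrt D$ (Friedman, 2008). This gives (T1). The expected number of copies of $K_{2,3}$ is $O_D(1/n)$, which gives (T2).

If $|\mathcal R|\le n/400$, apply the expander mixing lemma to the set of first coordinates. The count in (T3) is at most $16(D/400+2\sqrt D)|\mathcal R|\le D|\mathcal R|/10$.

A larger $\mathcal R$ that violates (T3) has more than $Dn/4000$ counted pairs. At most $16n$ of them have $\{u,v\}=\{u',v'\}$, and each edge occurs in at most 64 counted pairs. For large $D$ we can therefore choose greedily $5n$ counted pairs that involve $10n$ distinct edges.

There are at most $(n+1)^{4n}$ choices of $\mathcal R$, and at most $\binom{16n^2}{5n}\le(9n)^{5n}$ choices of the pairs. In the configuration model, $10n$ given edges are present with probability at most $(2D/n)^{10n}$. The product is $n^{-n}e^{O_D(n)}$. The model is simple with probability bounded away from zero, so (T3) follows. ∎

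### A.5 Proof of Theorem 4

**Sites and links.** Apply Lemma 2 to the space $X$ of Section A.2, with outputs

$$g_{i,\alpha,\iota}(x)=\sum_{b\in\alpha}x(p_{i,b})+\iota\,e_i\cdot h(x),\qquad i\le I,\quad\alpha\subseteq\mathbb F_2^k,\quad\iota\in\{0,1\}.$$

There are $M=2^{B+1}I$ outputs. By repetition, assume that the list $\mathcal E$ of equations has length $n_0M$, where $n_0$ is a fixed power of $m$. Create $n_1=5|\mathcal E|$ *sites*, each with a set of states:

- one site per equation, whose states are the four triples in $\mathbb F_2^3$ with sum zero;
- one *bit site*, with states $0,1$, per occurrence of a variable in an equation;
- $n_0$ further bit sites $(i,\alpha,\iota;j)$, $j\le n_0$, per output.

The bit sites of one variable form its *cloud*. A *link* joins two sites and specifies which of their states $a,a'$ are adjacent. There are four kinds.

1. An equation site is linked to its $l$-th occurrence site by $a_l=a'$, for $l=1,2,3$.
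2. Each cloud carries a simple graph of bounded degree and constant edge expansion, with links $a=a'$, as in Papadimitriou and Yannakakis (1991).
3. A *label link* joins $(i,\alpha,0;j)$ to $(i,\alpha,1;j)$ by $a+a'=e_i\cdot\lambda$.
4. For each $b\in\mathbb F_2^k$, a *soft link* joins $(i,\alpha,0;j)$ to $(i,\alpha\triangle\{b\},0;j)$ by $a+a'=\beta_{i,b}$.

Here $\lambda$ and $\beta$ are parameters. Soft links have weight $1/B$. The others are *hard* and have weight 1. Every site has total link weight $O(1)$. No two links join the same pair of sites. No hard link joins two sites in the same connected component of the soft links.

**The graphs.** Replace each site by $B$ cells, each with one node per state. Copy a hard link to all $B^2$ pairs of cells, and a soft link to the $B$ pairs with equal copy number. Add unlinked singleton cells until there are $n=\Lambda Bn_1$ cells. This is $\Omega$. At most $4n/\Lambda\le4r/\Lambda$ nodes lie in larger cells.

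Put $D=C_1B$, where $C_1$ is an integer so large that Lemma 3 applies and every cell has at most $D/100$ links. Sample $\mathcal T$ on the cells by repeating the configuration model. For each edge of $\mathcal T$ between unlinked cells, add all edges between those cells, and call them *tag edges*. Every node has between $0.99D$ and $4D$ tag edges, and at most $0.02D$ link edges. With $d=5D$, all degrees lie in $[d/6,d]$.

Call this graph $G[\lambda,\beta]$. Using the same $\mathcal T$ throughout, set

$$G_\lambda=G[\lambda,0],\qquad R_{y,\nu}=G\big[\nu+h(x_y),\,(x_y(p_{i,b}))_{i,b}\big].$$

**Proof of (a).** *Translation by $x\in X$* adds to each state the honest value, or triple of values, for $x$. It fixes singleton cells. It preserves tag edges and links of the first two kinds. By the definition of the outputs, it maps

$$G[\lambda,\beta]\quad\text{onto}\quad G\big[\lambda+h(x),\,(\beta_{i,b}+x(p_{i,b}))_{i,b}\big]. \tag{3}$$

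By (2) we may translate $R_{y,\nu}$ by $x_y+\mathrm{ev}_u$. The result is $G[\nu+h(u),\beta]$ with $\beta_{i,b}=\mathbf 1[A_iu=b]$. For each $i$, exactly one $b$ has $\beta_{i,b}=1$. So at most one link at each cell differs from $G_{\nu+h(u)}$. On that link, each node loses one contact and gains one. This proves (a).

For (b), we first analyze the sites before they are copied. Assume the conclusions of Lemmas 1 and 3. Fix $\lambda,\mu$ and a permutation $\tau_v$ of the states of each site $v$. A link is *broken* if these permutations do not carry its relation in $G_\lambda$ onto its relation in $G_\mu$. Let $W$ be the total weight of broken links.

**Lemma 4.** *If $\lambda\ne\mu$, then $W=\Omega(n_1)$. If the system is injective, then $O(W)$ sites have $\tau_v\neq\mathrm{id}$.*

*Proof.* At a bit site, $\tau_v$ adds a bit. Let $z$ assign to each variable a majority bit of its cloud. By expansion, $O(W)$ bit sites disagree with $z$.

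Thus all but $O(W)$ equation sites have three unbroken links to sites that agree with $z$. At such a site, $\tau_v$ must add the corresponding triple of $z$-values. Since $\tau_v$ preserves the set of triples with sum zero, $z$ satisfies that equation.

Lemma 2 now gives $x\in X$ for which $O(W)$ equations read a wrong variable and $O(W/n_0)$ outputs are wrong. So $\tau_v$ agrees with translation by $x$ at all but $O(W)$ sites. Consequently this translation also breaks links of total weight $O(W)$.

If $x$ is relevant, then by (3) and Lemma 1 it breaks at least a $\gamma$ fraction of the soft links. If $h(x)\ne\lambda+\mu$, it breaks at least a quarter of the label links. Each family has total weight $\Omega(n_1)$, so in either case $W=\Omega(n_1)$ and both claims hold. Otherwise $h(x)=0$ and $\lambda=\mu$, and for an injective system $x=0$. Both claims hold again. ∎

**Proof of (b).** Let $\tau$ be any permutation of the nodes of $G$, and put $\ell=\mathrm{loss}(\tau)$. The *position* of a node is the vertex of $\mathcal T$ corresponding to its cell.

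*Step 1: few nodes change position.* Suppose that $K_1$ nodes do, and call them displaced. There are at least $0.99DK_1$ ordered pairs consisting of a displaced node and a tag neighbor. We bound those that are mapped to edges.

- At most $0.02DK_1$ are mapped to link edges.
- At most $8K_1$ are mapped to tag edges while the neighbor is not displaced, by (T2).
- At most $0.1DK_1$ are mapped to tag edges while the neighbor is displaced. Both nodes then go from the same part $\lambda$ to the same part $\mu$. For each $(\lambda,\mu)$, apply (T3) to the old and new positions of the displaced nodes that do so.

Hence $2\ell\ge(0.87D-8)K_1$, and $K_1=O(\ell/D)$.

*Step 2: few cells are split.* Call a cell *intact* if $\tau$ maps it onto a cell with the same position. Any other cell contains a displaced node, or two nodes sent to different parts. In the second case, each of their at least $0.99D$ common tag neighbors loses its edge to one of them. A lost edge is counted for at most two cells. So the number of cells that are not intact is $K_2=O(\ell/D)$.

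*Step 3: parts move almost as units.* Group the intact cells of each part $\lambda$ by their target part. Call the cells of one largest group *regular*, and let $\mu(\lambda)$ be their target. Put $\mu(\lambda)=\lambda$ if there is no intact cell. Let $K_3$ be the total number of cells in the other groups.

Each of these groups has at most $n/2$ cells. By (T1), they have at least $DK_3/3$ outgoing $\mathcal T$-edges in total. At most $DK_3/100$ of these join linked cells, and at most $DK_2$ end in cells that are not intact. Each remaining one carries a lost tag edge and is counted at most twice. Therefore $K_3=O(\ell/D)$.

*Step 4: the action inside cells.* On a regular cell, let $\tau_v$ be the permutation of states induced by $\tau$. On other cells, let it be the identity. Let $b_\lambda$ count the copied links that are broken from $G_\lambda$ to $G_{\mu(\lambda)}$. A link has the same number of edges in every part, so a broken link between regular cells contains a lost edge. Thus

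$$\sum_\lambda b_\lambda\le\ell+\frac D{100}(K_2+K_3)=O(\ell).$$

Within part $\lambda$, choose one cell for each site. Use an independent uniform copy number for each component of the soft links, counting isolated sites as components. A copied hard link is selected with probability $B^{-2}$, and a copied soft link with probability $B^{-1}$. Hence $\mathbb E W=b_\lambda/B^2$.

If $\mu(\lambda)\ne\lambda$, Lemma 4 gives $b_\lambda=\Omega(B^2n_1)=\Omega(Bn/\Lambda)$. Such parts therefore contain $O(\Lambda\ell/B)$ nodes in total. Any other node that leaves its cell lies in one of the $K_2+K_3$ cells that are not regular. Since $d=5C_1B$, the first bound follows.

For an injective system, each cell is selected with probability $1/B$ unless it is a singleton. Lemma 4 then shows that $O(b_\lambda/B)$ cells of part $\lambda$ have $\tau_v\neq\mathrm{id}$. These account for $O(\ell/B)$ further moved nodes. ∎

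### A.6 Proof of Theorem 1

**Commitments.** One-way functions yield a pseudorandom generator $\mathrm{PRG}:\mathbb F_2^\kappa\to\mathbb F_2^{3\kappa}$ (Håstad et al., 1999). Following Naor (1991), fix a public uniform $\rho\in\mathbb F_2^{3\kappa}$ and commit to a bit $b$ by $\mathrm{PRG}(\xi)+b\rho$, with $\xi$ uniform. Except with probability $2^{-\kappa}$ over $\rho$, every commitment determines $b$.

Given an injective one-way function $\varphi$, use $(\varphi(\xi),\xi',\xi\cdot\xi'+b)$ instead (Goldreich and Levin, 1989). This determines $\xi$, $\xi'$ and $b$.

Commit to strings bit by bit. In both schemes, polynomially many independent commitments to efficiently chosen messages are computationally indistinguishable from commitments to zero.

Write the circuit that commits to $s\le\kappa$ bits as quadratic equations in its wire values $u$. Pad with variables forced to zero, so that $m\ge\kappa$ is a fixed polynomial in $\kappa$. Let $J$ be the output wires and let $h(u)$ be the message. The first scheme gives a binding system with probability $1-o(1)$. The second gives an injective system.

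**The generator and the anonymizer.** Take $\Lambda=\lceil8/\epsilon\rceil$ in the first case and $\Lambda=1$ in the second. Choose $k$ so that $d\ge\max(6/\epsilon,\,4\Lambda/(c\epsilon))$. With $C$ from Theorem 4, set

$$s=\lceil(C+1)\epsilon^{-1}\log_2m\rceil. \tag{4}$$

For large $\kappa$ we have $s\le\kappa$. The generator outputs the graph $G$ of Theorem 4. Its size $N=r2^s$ is polynomial in $\kappa$, and $N^\epsilon\ge m^{C+1}\ge mr$.

For each $\lambda$, the anonymizer makes a fresh commitment $y_\lambda$ to $\lambda$ and replaces $G_\lambda$ by $R_{y_\lambda,0}$. It then relabels all $N$ nodes uniformly at random. Theorem 4(a) supplies the true bijection and proves property 1.

**The DCN attack.** By Proposition 1, a DCN minimizer for a 1-local release has $\mathrm{loss}(\tau)\le2N$. In the first case, Theorem 4(b) bounds the number of its errors by

$$\frac{2\Lambda N}{cd}+\frac{4N}{\Lambda}\le\epsilon N.$$

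In the second case $G$ is $cd$-asymmetric, and Proposition 1 gives exact recovery. This proves property 2 and the final assertion.

**Efficient attacks.** Give the attacker the whole true mapping on every part that contains a seed. This concedes at most $Kr$ users. Among the nodes of the remaining parts, let $Z$ count those that the attacker maps into the correct part of $G$. Then $Z$ bounds the number of further re-identified users.

The experiment can be run, and $Z$ computed, from the commitments of the remaining parts without their openings. Replacing these by commitments to zero therefore changes $\mathbb EZ$ by a negligible amount, since $Z\le N$.

After the replacement, the remaining $n'$ released parts are independent and identically distributed given the public coins, and they are randomly relabeled. Given the attacker's view, the true part of each of their $n'r$ nodes is uniform among $n'$ possibilities. So $\mathbb EZ\le r$. The expected total is at most $(K+1)r+o(1)\le(K+1)N^\epsilon$. ∎

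### A.7 Proof of Theorem 2

Let $\omega$ contain the coins of the generator and the anonymizer, and let $F(\omega)$ be the attacker's view. Suppose that one-way functions do not exist. By Impagliazzo and Luby (1989), an efficient algorithm given $F(\omega)$ then produces, for infinitely many $\kappa$, a string $\omega'$ such that $(\omega',F(\omega))$ is within statistical distance $1/10$ of $(\omega,F(\omega))$. Attack by returning the true mapping determined by $\omega'$.

Let $\pi_{ij}$ be the posterior probability that published node $i$ is user $j$. An exact posterior sample re-identifies $i$ with probability $\sum_j\pi_{ij}^2\ge(\max_j\pi_{ij})^2$. The unrestricted attack shows that $\max_j\pi_{ij}$ has mean at least $1/2$ over the view and a uniform $i$. By Jensen's inequality, our attack has expected accuracy at least $1/4-1/10$ infinitely often. This contradicts the hypothesis. ∎

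### A.8 Proof of Theorem 3

By Valiant and Vazirani (1986), $\mathrm{NP}=\mathrm{RP}$ follows if we can efficiently find, with constant probability, the satisfying input of a circuit that has exactly one. Express such a circuit as quadratic equations with a unique solution $u\in\mathbb F_2^m$, padded so that $m$ is large.

Fix any $k\ge2$. Take $\Lambda=1$, $J=\emptyset$ and $s$ as in (4). For every linear map $h$, the system is injective.

Given $h$, build $G$ and $G_a=\bigsqcup_\nu R_{\emptyset,\nu}$. This does not require knowing $u$. By Theorem 4, the pair meets the attack's promise with probability $1-o(1)$, and the true mapping sends part $\nu$ to part $\nu+h(u)$.

Run the attack and choose a uniform published node. Let $P(h)$ be the sum of the index of its part and the index of the part guessed for it. Then

$$p:=\Pr[P(h)=h(u)]\ge(1-o(1))\frac{N^\epsilon}{r2^s}\ge2^{1-s},$$

where $h$ is uniform.

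We turn $P$ into a predictor for $\rho\cdot u$, where $\rho\in\mathbb F_2^m$ is uniform. Choose a uniform nonzero $\alpha\in\mathbb F_2^s$ and a uniform $h$ subject to $\alpha^{\mathsf T}h=\rho^{\mathsf T}$, and output $\alpha\cdot P(h)$. The pair $(\alpha,h)$ is independent and uniform. So the prediction is correct with probability

$$p+(1-p)\frac{2^{s-1}-1}{2^s-1}=\frac12+\frac{p2^s-1}{2(2^s-1)}\ge\frac12+2^{-s-1}.$$

From a predictor with advantage $\delta$, the algorithm of Goldreich and Levin (1989) uses $\mathrm{poly}(m,1/\delta)$ time and calls to produce a list that contains $u$ with probability at least $1/2$. Here $2^s$ is polynomial in $m$. Checking the list against the equations finds $u$. ∎
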